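# Adaptivity at No Cost in Nonconvex and Polyak–Łojasiewicz Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Lei, Richtárik and Jordan designed variance-reduced methods that need only the smoothness constant. They conjectured that such methods must be slower than methods tuned to the noise level, the Polyak–Łojasiewicz (PL) constant and the target accuracy. We disprove this conjecture. We give one algorithm, Pilot-SARAH, for finite-sum and online problems with or without the PL condition. We also prove a lower bound for all randomized algorithms, including those that know every parameter. Once the condition number and the relative precision exceed a universal constant, the two bounds agree up to a universal factor, with no logarithmic loss. This determines the minimax complexity jointly in all problem parameters, for both gradient norms and function values.

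## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E f_\xi(x),\tag{1}$$
where $f$ is smooth, possibly nonconvex, and has minimum $f^\star>-\infty$. In the *finite-sum* setting, $\xi$ is uniform on $\{1,\dots,n\}$. In the *online* setting its law is arbitrary, and we write $n=\infty$. The other parameters are the smoothness $L$, the variance $\sigma^2$, the PL constant $\mu\ge0$, the initial gap $\Delta=f(x_0)-f^\star$ and the accuracy $\epsilon$. We put $\kappa=L/\mu$ and
$$B=n\wedge(1+\sigma^2/\epsilon^2).$$

### 1.1 The reach of tuned methods

The best methods for (1) use the recursive gradient estimator of SARAH [2] and SPIDER [3]. When tuned, PAGE [4] reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ with $O(B+\sqrt B L\Delta/\epsilon^2)$ queries, which is optimal for $\mu=0$ [3, 4, 6]. Under the PL condition it reaches function gap $\epsilon^2$ with $O((B_\mu+\kappa\sqrt{B_\mu})\log(\Delta/\epsilon^2))$ queries, where $B_\mu=n\wedge(1+\sigma^2/(\mu\epsilon^2))$. A tuned stagewise schedule removes this logarithmic multiplier in the online case [5].

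PL lower bounds are known for exact gradients [7] and for finite sums [8]. Peng, Tang and Jia [9] recently settled the finite-sum case without a variance bound, for randomized algorithms. Ou and Wang [10] treat noisy gradients without mean-squared smoothness, so their lower bound does not apply to variance reduction.

### 1.2 The cost of not knowing the parameters

Building on Lei and Jordan [11], Horváth et al. [1] asked what can be achieved when only $L$ is known. Their Q-Geom-SARAH is nearly optimal in $\epsilon$ for $\mu=0$, but loses polynomial factors for $\mu>0$. Their E-Geom-SARAH does better for large $\mu$ and worse for $\mu=0$. They conjectured that a gap to tuned methods cannot be avoided [1, Section 4.3].

Later variance-reduced methods dispense with $L$ as well [12–16]. They obtain the optimal power of $\epsilon$ for $\mu=0$. Without tuning, however, their bounds are suboptimal in the other parameters, and they do not improve with $\mu$. Grid search with validation is a general alternative, but it costs logarithmic factors [18, 19].

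**Table 1.** Queries to reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$ when $L,\sigma,\Delta=\Theta(1)$ and $n$ is large. Here $B'=\epsilon^{-4/3}(\mu\wedge\epsilon)^{-2/3}$, $\delta>0$ is fixed, and $\tilde O$ hides subpolynomial factors. The PL entry for PAGE applies its two guarantees in sequence.

| Method | $\mu=0$ | $\mu\ge\epsilon^2$ | Must know |
|---|---|---|---|
| PAGE [4] | $O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2}+(\mu\epsilon)^{-1})$ | $L,\sigma,\mu,\epsilon$ |
| Non-adaptive Geom-SARAH [1] | none | $\tilde O(B'+\sqrt{B'}/\mu)$ | $L,\sigma,\mu,\epsilon$ |
| Q-Geom-SARAH [1] | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ | $L$ |
| E-Geom-SARAH [1] | $\tilde O(\epsilon^{-4})$ | $\tilde O((\mu\wedge\epsilon)^{-2-2\delta}\wedge\epsilon^{-4})$ | $L$ |
| **Pilot-SARAH** (Theorem 4) | $O(\epsilon^{-3})$ | $O(\epsilon^{-2}+(\mu\epsilon)^{-1})$ | $L$ |
| **Lower bound** (Theorem 6) | $\Omega(\epsilon^{-3})$ | $\Omega(\epsilon^{-2}+(\mu\epsilon)^{-1})$ | may know all |

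### 1.3 Contributions

We show that the complexity of (1) is of order
$$\boxed{\mathcal C(\epsilon)=B+\sqrt B\Big(\frac{L\Delta}{\epsilon^2}\wedge\kappa\Big)+\kappa\log_+\frac{\mu\Delta}{\epsilon^2}+\frac{n}{\log(1+\sqrt n/\kappa)}\log_+\frac{(\mu\Delta)\wedge(\sigma^2/n)}{\epsilon^2}}\tag{2}$$
for gradient norms, and of order $\mathcal C(\sqrt\mu\,\epsilon)$ for function values. A term whose $\log_+$ vanishes is read as zero. In particular, the last term is absent online, and the last two are absent when $\mu=0$.

- **Upper bound.** Pilot-SARAH attains (2) at every accuracy while knowing only $L$ (Theorem 4). Given only a guess $L_0$ of $L$, it loses a factor polylogarithmic in $L/L_0$ and independent of $\epsilon$ (Corollary 5).
- **Lower bound.** No randomized algorithm does better (Theorem 6).

We claim no novelty for the value of (2) when $\mu=0$, $\sigma\to0$ or $\sigma\to\infty$, as these cases are covered by [3, 4, 6–10]. To our knowledge, the following are new: attaining (2) adaptively, the necessity of the term $\kappa\sqrt B$ when $1\ll B\ll n$, and the exact way in which $\sigma$ enters the finite-sum logarithm.

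## 2 Preliminaries

### 2.1 Notation and assumptions

Norms are Euclidean, $\wedge$ and $\vee$ denote minimum and maximum, $\log_+t=\log(t\vee1)$, and $I(\cdot)$ is an indicator. The symbols $O$ and $\Omega$ hide only universal constants. One query returns $(f_\xi(x),\nabla f_\xi(x))$, and a sample $\xi$ may be queried at several points. Our algorithm uses only the gradients. We assume $\mathbb E\nabla f_\xi=\nabla f$, together with the following for all $x,y$.

**Assumption 1.** $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le L^2\|x-y\|^2$.

**Assumption 2.** $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3.** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$, where $0\le\mu\le L$.

These are the assumptions of [1], with smoothness in the mean-squared form used in the proofs there. Assumption 1 makes $f$ $L$-smooth, so $\|\nabla f(x_0)\|^2\le2L\Delta$.

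### 2.2 Adaptive algorithms and their complexity

In the terminology of [1, 11], an algorithm is *$\epsilon$-independent* if a single execution reaches every accuracy. It is *almost universal* if $L$ is the only problem constant that it needs. As in [1], the size $n$ is given.

Such an algorithm emits points $\hat x_1,\hat x_2,\dots$. Let $\mathrm{Comp}_g(\epsilon)$ count its queries up to the first $K$ such that $\mathbb E\|\nabla f(\hat x_{K'})\|^2\le\epsilon^2$ for all $K'\ge K$. Define $\mathrm{Comp}_f(\epsilon)$ in the same way, with the criterion $\mathbb Ef(\hat x_{K'})-f^\star\le\epsilon^2$.

### 2.3 Selection by validation

Let $G_M(x)$ be the mean of $M$ fresh independent stochastic gradients at $x$ if $M<n$, and the full gradient otherwise. For a finite list $Y$, the routine $\mathrm{Select}(Y,M)$ returns a point $y\in Y$ minimizing $\|G_M(y)\|$. This device is due to Ghadimi and Lan [17]. It is used to combine different methods in [16].

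**Lemma 1.** Let $z=\mathrm{Select}(Y,M)$ and $\mathrm{err}=\max_{y\in Y}\|G_M(y)-\nabla f(y)\|$. Conditionally on $Y$,
$$\|\nabla f(z)\|\le\min_{y\in Y}\|\nabla f(y)\|+2\,\mathrm{err},\qquad \mathbb E\,\mathrm{err}^2\le\frac{|Y|\sigma^2I(M<n)}{M}.$$

The first bound is the triangle inequality. The second follows by bounding a maximum by a sum.

## 3 Algorithm

Every call below uses fresh randomness. We start with four building blocks.

**Epoch$(x,v,m)$** is the SARAH inner loop. Set $w_0=x$ and $v_0=v$. For $t=0,\dots,m-1$, draw a list $I_t$ of $m$ independent samples and put
$$w_{t+1}=w_t-\frac{v_t}{2L},\qquad v_{t+1}=v_t+\frac1m\sum_{\xi\in I_t}\big(\nabla f_\xi(w_{t+1})-\nabla f_\xi(w_t)\big).$$
We call $w_0,\dots,w_{m-1}$ the *inner points* and $w_m$ the *endpoint*.

**Run$(x,m,J)$** sets $\tilde x_0=x$. For $j=1,\dots,J$, it draws independent copies $u_j,u_j'$ of $G_{m^2}(\tilde x_{j-1})$ and lets $\tilde x_j$ be the endpoint of $\mathrm{Epoch}(\tilde x_{j-1},(u_j+u_j')/2,m)$. It returns $(y,\hat\sigma)$, where $y$ is uniform among the $mJ$ inner points and
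$$\hat\sigma^2=\frac{m^2}{2J}\sum_{j=1}^J\|u_j-u_j'\|^2.$$
It makes at most $4m^2J$ queries.

**Full$(x,J)$**, for finite $n$, performs $2J$ consecutive epochs from $x$. Each uses $m=4\lceil\sqrt n\rceil+1$ and starts with the exact gradient. Each of the first $J$ epochs passes on a uniformly random inner point, and each later epoch passes on its endpoint. The output is uniform among the inner points of the last $J$ epochs. The cost is $O(nJ)$.

**SGD$(x,N)$** takes $2N$ single-sample steps of size $1/L$ from $x$. It returns the iterate with a uniformly random index in $\{N,\dots,2N-1\}$.

The main difficulty is to choose $m$. The ideal value is about $\sigma/\epsilon$, but the worst-case variance $\sigma^2$ cannot be estimated from samples. Trying every power of two would cost a logarithm. Algorithm 1 uses cheap pilot runs to narrow the search. Its pointer $p$ estimates a noise-to-gradient ratio, as in the norm test [20]. It gives growing budgets to fewer candidates, as in successive halving [21]. Search guided by observed quantities also appears in [22].

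> **Algorithm 1: Tune$(x,k)$**
>
> Set $z\leftarrow x$ and $p\leftarrow0$. For rounds $j=k,k-1,\dots,0$:
>
> 1. Put $h=j+11$ and $W=\{i\in\{0,\dots,k-j\}:\operatorname{dist}(i,\{0,k,p\})\le15h\}$.
> 2. For $i\in W$, compute $(y_i,\hat\sigma_i)=\mathrm{Run}(x,2^i,4^{k-j-i})$.
> 3. Set $z\leftarrow\mathrm{Select}(\{z\}\cup\{y_i:i\in W\},4^{k-j})$. Let $\hat g$ be the winner's estimated gradient norm.
> 4. Set $p\leftarrow\log_2(\max_{i\in W}\hat\sigma_i/\hat g)$, or $p\leftarrow0$ if either quantity is zero.
>
> Return $z$.

Since $|W|+1\le91h$, Tune makes $O(\sum_j(j+11)4^{k-j})=O(4^k)$ queries.

> **Algorithm 2: Pilot-SARAH**
>
> For stages $K=1,2,\dots$, with $N=4^K$:
>
> 1. Set $z_0=\mathrm{Select}(\{x_0,\mathrm{SGD}(x_0,N)\},N)$.
> 2. For $k=1,\dots,K$, set $z_k=\mathrm{Select}(\{z_{k-1},\mathrm{Tune}(x_0,k),\mathrm{Tune}(z_{k-1},k)\},4^k)$.
> 3. If $N<n$, emit $\hat x_K=z_K$. Otherwise put $J=\lceil N/n\rceil$ and emit $\hat x_K=\mathrm{Select}(\{z_K,\mathrm{Full}(x_0,J),\mathrm{Full}(z_K,J)\},N)$.

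Stage $K$ makes $O(4^K)$ queries on every execution. Under the PL condition, its three steps handle squared gradient norms above $\sigma^2$, between $\sigma^2$ and $\sigma^2/n$, and below $\sigma^2/n$, respectively. The calls to Tune and Full from $x_0$ cover the case of small $\mu$.

## 4 Convergence Analysis

Assumptions 1–3 hold throughout. All proofs are in Appendix A.

### 4.1 One-run analysis

The first bound below is standard. The second is the key to adaptivity. It says that a long run behaves as if the noise level were the one it observed, however heavy the tails of the noise.

**Theorem 2.** Let $D=f(x)-f^\star$ and $(y,\hat\sigma)=\mathrm{Run}(x,m,J)$. Then $\mathbb E\hat\sigma^2\le\sigma^2$ and
$$\mathbb E\|\nabla f(y)\|^2\le\frac{4LD}{mJ}+\frac{\sigma^2}{2m^2}.\tag{3}$$
Moreover, for every $q\ge0$,
$$\mathbb E\big[\|\nabla f(y)\|^2I(\hat\sigma\le q)\big]\le\frac{4LD}{mJ}+\frac{q^2}{2m^2}+\frac{2\sigma^2}{m^2\sqrt J}.\tag{4}$$

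So a pilot run whose $m$ is somewhat too small either solves the problem or observes substantial noise. In the second case, the pointer moves close to the right value. As a result, Tune competes with the best $m$ at constant overhead.

**Theorem 3.** Fix $i^*\in\{0,\dots,k\}$. Put $D=f(x)-f^\star$ and $\tau^2=2^{i^*}LD/4^k+\sigma^2/4^{i^*}$. With probability at least $1-2^{-10}$,
$$\|\nabla f(\mathrm{Tune}(x,k))\|\le2^{13}\tau.$$

### 4.2 Complexity analysis

**Theorem 4 (Pilot-SARAH).** Algorithm 2 is $\epsilon$-independent and almost universal. For every $\epsilon>0$,
$$\mathrm{Comp}_g(\epsilon)=O(\mathcal C(\epsilon)).$$
If $\mu>0$, then also $\mathrm{Comp}_f(\epsilon)=O(\mathcal C(\sqrt\mu\,\epsilon))$.

For example, in the online PL case with $\epsilon^2\le\Delta/2$,
$$\mathrm{Comp}_f(\epsilon)=O\Big(\frac{\sigma^2}{\mu\epsilon^2}+\frac{\kappa\sigma}{\sqrt\mu\,\epsilon}+\kappa\log\frac{\Delta}{\epsilon^2}\Big).$$

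The improvement over [1] can be polynomial against all three of its methods at once. At $\mu=\epsilon^{3/2}$ in Table 1, both adaptive bounds of [1] are at least $\epsilon^{-3}$ and the tuned one is at least $\epsilon^{-8/3}$. Theorem 4 gives $O(\epsilon^{-5/2})$.

**Corollary 5 (unknown smoothness).** There is an $\epsilon$-independent algorithm that takes any $L_0>0$ in place of $L$ and satisfies both bounds of Theorem 4 multiplied by $(1+|\log_2(L/L_0)|)^3$.

### 4.3 No better rates for non-adaptive methods

In the next theorem the algorithm may know all parameters. It may also use function values, choose and reuse samples, and query arbitrary points.

**Theorem 6.** There is a universal $c>0$ with the following property. Fix $n\in\mathbb N\cup\{\infty\}$, positive $L,\sigma,\Delta,\epsilon$, and $0\le\mu\le cL$. In a sufficiently large dimension, consider all problems satisfying Assumptions 1–3 and $f(0)-f^\star\le\Delta$.

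1. Suppose $\epsilon^2\le cL\Delta$. A randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on all these problems makes $\Omega(\mathcal C(\epsilon))$ expected queries on one of them.
2. Suppose $\mu>0$ and $\epsilon^2\le c\Delta$. Guaranteeing $\mathbb Ef(\hat x)-f^\star\le\epsilon^2$ likewise requires $\Omega(\mathcal C(\sqrt\mu\,\epsilon))$ expected queries.

By Theorems 4 and 6, knowing $\sigma,\mu,\Delta,\epsilon$ is worth at most a constant factor. This disproves the conjecture of [1].

## 5 Conclusion

We have determined the complexity of (1) jointly in $n,L,\sigma,\mu,\Delta,\epsilon$, and shown that one almost universal, $\epsilon$-independent algorithm attains it. Our constants are large, and we make no claim about practical performance. We have not treated lower bounds for $\kappa$ below a universal constant, and we do not claim that the factor in Corollary 5 is optimal.

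# Appendix

## A Proofs

### A.1 Proof of Theorem 2

By induction, all iterates have finite second moments, so the expectations below exist. We begin with the usual SARAH estimate (compare [1–3]).

**Lemma 7.** In $\mathrm{Epoch}(x,v,m)$, for $0\le t\le m$,
$$\sum_{l<t}\mathbb E\|\nabla f(w_l)\|^2\le4L\,\mathbb E[f(x)-f(w_t)]+t\|v-\nabla f(x)\|^2.$$

*Proof.* Let $e_l=v_l-\nabla f(w_l)$. Smoothness gives
$$4L\big(f(w_{l+1})-f(w_l)\big)\le\|e_l\|^2-\|\nabla f(w_l)\|^2-\tfrac12\|v_l\|^2.$$
The sequence $(e_l)$ is a martingale, and Assumption 1 gives $\mathbb E\|e_{l+1}\|^2\le\mathbb E\|e_l\|^2+\mathbb E\|v_l\|^2/(4m)$. Hence
$$\sum_{l<t}\mathbb E\|e_l\|^2\le t\|e_0\|^2+\tfrac14\sum_{l<t}\mathbb E\|v_l\|^2.$$
Summing the first inequality over $l<t$ proves the claim. ∎

*Proof of Theorem 2.* Let $\alpha_j=u_j-\nabla f(\tilde x_{j-1})$ and $\alpha_j'=u_j'-\nabla f(\tilde x_{j-1})$. Given the earlier epochs, these vectors are independent and centered, with second moments at most $\sigma^2/m^2$. This gives $\mathbb E\hat\sigma^2\le\sigma^2$.

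Put $\bar\alpha_j=(\alpha_j+\alpha_j')/2$. Let $X_j$ be the average of $\|\nabla f\|^2$ over the inner points of epoch $j$. Let $\mathcal F_j$ be the history up to and including the draw of $u_j,u_j'$. By Lemma 7,
$$\mathbb E[X_j\mid\mathcal F_j]\le\frac{4L}m\mathbb E[f(\tilde x_{j-1})-f(\tilde x_j)\mid\mathcal F_j]+\|\bar\alpha_j\|^2.\tag{5}$$
Averaging over $j$ proves (3).

For (4) we use the identity
$$\|\bar\alpha_j\|^2=\tfrac14\|u_j-u_j'\|^2+\langle\alpha_j,\alpha_j'\rangle.$$
The sums $Z_t=\sum_{j\le t}\langle\alpha_j,\alpha_j'\rangle$ form a martingale. By conditional independence, each increment has second moment at most $\sigma^4/m^4$, so no fourth moment of the noise is needed. Doob's inequality gives $\mathbb E\max_{t\le J}|Z_t|\le2\sqrt J\sigma^2/m^2$.

Let $A_j$ be the event $\sum_{l\le j}\|u_l-u_l'\|^2\le2Jq^2/m^2$. These events are decreasing, $A_j\in\mathcal F_j$, and $A_J=\{\hat\sigma\le q\}$. Therefore, on every sample path,
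$$\sum_jI(A_j)\big(f(\tilde x_{j-1})-f(\tilde x_j)\big)\le D,\qquad\sum_jI(A_j)\|\bar\alpha_j\|^2\le\frac{Jq^2}{2m^2}+\max_{t\le J}|Z_t|.$$
Multiply (5) by $I(A_j)$, take expectations and average over $j$. Since $I(A_J)\le I(A_j)$, this proves (4). ∎

### A.2 Proof of Theorem 3

The definition of $\tau$ gives $\sigma\le2^{i^*}\tau$ and $2^{i^*}LD/4^k\le\tau^2$. Call round $j$, with $h=j+11$,

- *centered* if $\operatorname{dist}(i^*,\{0,k,p\})\le11h$ at its start;
- *interior* if $j\ge1$ and $i^*\wedge(k-i^*)>11(h-1)$;
- *successful* if it is interior and ends with $\|\nabla f(z)\|\le2\tau$.

The first round is centered. Once a round is interior, so is every later round with $j\ge1$.

**Good events.** All probabilities in this step are conditional on the earlier rounds. By Theorem 2, Lemma 1 and Markov's inequality, each round satisfies
$$\max_{i\in W}\hat\sigma_i\le2^h\sigma,\qquad\mathrm{err}\le2^{h+j-k}\sigma,\tag{6}$$
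except with probability $182h\,4^{-h}$. In an interior round, (6) implies $\mathrm{err}\le2^{-9h}\tau$.

In a centered interior round, the *pilot level* $i=i^*-4h$ lies in $\{0,\dots,k-j\}$, and hence in $W$. Its parameters $m=2^i$ and $J=4^{k-j-i}$ satisfy
$$\frac{4LD}{mJ}\le4^{j+1-2h}\tau^2\le4^{-h}\tau^2,\qquad\frac{\sigma^2}{m^2}\le2^{8h}\tau^2,\qquad\sqrt J\ge2^{14h}.$$
So the right side of (3) is at most $2^{8h}\tau^2$. With $q=2^{-h}m\tau=2^{i^*-5h}\tau$, the right side of (4) is at most $2\cdot4^{-h}\tau^2$. Thus, except with probability $3\cdot4^{-h}$, both of the following hold:
$$\|\nabla f(y_i)\|\le2^{5h}\tau,\tag{7}$$
$$\|\nabla f(y_i)\|\le\tau\quad\text{or}\quad\hat\sigma_i>2^{i^*-5h}\tau.\tag{8}$$

If round $0$ is centered, then $i^*\in W$, and (3) gives $\mathbb E\|\nabla f(y_{i^*})\|^2\le4\tau^2$. Hence, except with probability $4^{-11}$,
$$\|\nabla f(y_{i^*})\|\le2^{12}\tau.\tag{9}$$

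The total failure probability is at most $\sum_{h\ge11}200h\,4^{-h}<2^{-10}$. From now on, assume that none of these events fails. In round $0$, (6) gives $\mathrm{err}\le2^{11}\tau$.

**Case 1: some round is successful.** By Lemma 1, the later interior rounds increase $\|\nabla f(z)\|$ by at most $\sum_{h\ge12}2^{1-9h}\tau\le\tau$. Round $0$ adds at most $2^{12}\tau$. The output therefore has gradient norm at most $2^{13}\tau$.

**Case 2: no round is successful.** We show by induction that every round is centered. Let round $j\ge1$ be centered. If it is not interior, then $i^*$ is within $11(h-1)$ of $\{0,k\}$, so the next round is centered.

If it is interior, it ends with $\|\nabla f(z)\|>2\tau$. Since $\mathrm{err}\le\tau/2$, we get $\hat g\ge\tau$, and Lemma 1 shows that the pilot point has gradient norm above $\tau$. Now (6)–(8) give
$$\tau\le\hat g\le2^{5h+1}\tau,\qquad2^{i^*-5h}\tau\le\max_{i\in W}\hat\sigma_i\le2^{i^*+h}\tau.$$
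The new pointer therefore satisfies $|p-i^*|\le10h+1\le11(h-1)$, because $h\ge12$. The next round is again centered.

So round $0$ is centered, and (9) with Lemma 1 gives $\|\nabla f(z)\|\le2^{13}\tau$. ∎

### A.3 Preparation for the complexity analysis

**Lemma 8.** If $\mu>0$ and $N\ge\kappa$, then $\mathbb E\|\nabla f(\mathrm{SGD}(x_0,N))\|^2\le2\mu\Delta e^{-N/\kappa}+2\sigma^2$.

*Proof.* Let $w_t$ be the iterates and $D_t=\mathbb Ef(w_t)-f^\star$. Smoothness gives
$$D_{t+1}\le D_t-\frac{\mathbb E\|\nabla f(w_t)\|^2}{2L}+\frac{\sigma^2}{2L}.$$
With Assumption 3, this yields $D_N\le\Delta e^{-N/\kappa}+\sigma^2/(2\mu)$. Summing the same inequality over $N\le t<2N$ bounds the required expectation by $2LD_N/N+\sigma^2\le2\mu D_N+\sigma^2$. ∎

The next lemma is a fixed-length version of the one-epoch contraction in [1].

**Lemma 9.** With $\theta=1+\sqrt n/\kappa$,
$$\mathbb E\|\nabla f(\mathrm{Full}(x,J))\|^2\le\frac{L}{\sqrt n\,J}\,\theta^{-J}(f(x)-f^\star).$$

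*Proof.* Consider one of the first $J$ epochs. Put $D_t=\mathbb Ef(w_t)-f^\star$, $S_t=\sum_{l<t}D_l$ and $\alpha=\mu/(2L)$. Lemma 7 and Assumption 3 give $D_t\le D_0-\alpha S_t$, that is, $S_{t+1}\le D_0+(1-\alpha)S_t$. By Lemma 12, the point passed on has expected gap
$$\frac{S_m}m\le\frac{D_0}m\sum_{t<m}(1-\alpha)^t\le\frac{D_0}{1+\alpha(m-1)/2}\le\frac{D_0}\theta.$$
After $J$ epochs, the expected gap is at most $\theta^{-J}(f(x)-f^\star)$. Sum Lemma 7 over the last $J$ epochs and use $m\ge4\sqrt n$. ∎

**Lemma 10.** In stage $K$, let $H_k=\mathbb E\|\nabla f(z_k)\|^2$. For every real $m\ge1$,
$$H_K=O\Big(\frac{mL\Delta+\sigma^2}N+\frac{\sigma^2}{m^2}\Big).\tag{10}$$
There is a universal $C_2$ such that, if $\mu>0$ and $N\ge C_2\kappa$,
$$H_K=O\Big(\mu\Delta e^{-N/\kappa}+\frac{\sigma^2}N+\frac{\kappa^2\sigma^2}{N^2}\Big).\tag{11}$$

*Proof.* Condition on $z_{k-1}$. Apply Theorem 3 to either call of Tune, with $2^{i^*}$ the largest power of two not exceeding $m\wedge2^k$. Then
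$$\tau^2\le\frac{mLD}{4^k}+\frac{4\sigma^2}{m^2}+\frac{\sigma^2}{4^k}.$$
If the call fails, $z_{k-1}$ is still a candidate. So the smallest squared gradient norm among the candidates has conditional mean at most $2^{26}\tau^2+2^{-10}\|\nabla f(z_{k-1})\|^2$.

For the first call $D=\Delta$. For the second, $\mathbb ED\le H_{k-1}/(2\mu)$, which we read as $\infty$ if $\mu=0$. Lemma 1 now gives a universal $C_1\ge1$ such that, for all $m\ge1$,
$$H_k\le2^{-9}H_{k-1}+C_1\Big[\frac{mL}{4^k}\Big(\Delta\wedge\frac{H_{k-1}}{2\mu}\Big)+\frac{\sigma^2}{m^2}+\frac{\sigma^2}{4^k}\Big].\tag{12}$$
Lemma 1 also gives $H_0\le4L\Delta+16\sigma^2$. Unrolling (12) with fixed $m$, and bounding the minimum by $\Delta$, proves (10).

For (11), put $C_2=2^8C_1$ and let $k_0$ be the least integer with $4^{k_0}\ge C_2\kappa$. Then $1\le k_0\le K$. Lemmas 1 and 8 give $H_0=O(\mu\Delta e^{-N/\kappa}+\sigma^2)$. Lemma 1 and Minkowski's inequality give
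$$\sqrt{H_k}\le\sqrt{H_{k-1}}+2\sqrt3\,\sigma2^{-k}.$$
Hence $H_{k_0-1}=O(\mu\Delta e^{-N/\kappa}+\sigma^2)$ as well.

For $k\ge k_0$, choose $m=4^k/(C_2\kappa)\ge1$ in (12). This gives
$$H_k\le2^{-8}H_{k-1}+C_1\sigma^2\big(C_2^2\kappa^216^{-k}+4^{-k}\big).$$
After unrolling, the additive terms sum to $O(\kappa^2\sigma^2/N^2+\sigma^2/N)$. The coefficient of $H_{k_0-1}$ is $(4^{k_0-1}/N)^4\le1\wedge(C_2\kappa/N)^2$. This proves (11). ∎

### A.4 Complexity analysis: Proof of Theorem 4

The first $K$ stages cost $O(4^K)$ in total. It therefore suffices to show that $\mathbb E\|\nabla f(\hat x_K)\|^2\le\epsilon^2$ whenever $N=4^K\ge C\,\mathcal C(\epsilon)$, for a large universal $C$.

When step 3 makes a selection, it uses exact gradients. So we always have $\mathbb E\|\nabla f(\hat x_K)\|^2\le H_K$. If $N\ge n$, Lemma 9 and Assumption 3 also give
$$\mathbb E\|\nabla f(\hat x_K)\|^2\le\frac{L\sqrt n}N\,\theta^{-N/n}\Big(\Delta\wedge\frac{H_K}{2\mu}\Big).\tag{13}$$
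There are four cases.

- **$B<n$ and $\mu\Delta\le\epsilon^2$.** Here $\sigma^2\le B\epsilon^2$ and $N\ge C(B+\sqrt BL\Delta/\epsilon^2)$. Taking $m=C^{1/3}\sqrt B$ in (10) gives $H_K=O(C^{-2/3}\epsilon^2)$.

- **$B<n$ and $\mu\Delta>\epsilon^2$.** Here $N\ge C(B+\kappa\sqrt B+\kappa\log(\mu\Delta/\epsilon^2))$. Then (11) gives $H_K=O((e^{-C}+C^{-1})\epsilon^2)$.

- **$B=n$ and $\mu\Delta\le\epsilon^2$.** Here $N\ge C(n+\sqrt nL\Delta/\epsilon^2)$, so the right side of (13) is at most $\epsilon^2/C$.

- **$B=n$ and $\mu\Delta>\epsilon^2$.** Here $N\ge C(n+\kappa\sqrt n+\kappa\log(\mu\Delta/\epsilon^2))$, so (11) gives $H_K=O(\epsilon^2+\sigma^2/n)$. The right side of (13) is then
$$O(C^{-1})\,\theta^{-N/n}\Big(\epsilon^2+(\mu\Delta)\wedge\frac{\sigma^2}n\Big).$$
This is $O(\epsilon^2/C)$, because $N$ is at least the last term of (2).

A large $C$ proves the gradient bound. Assumption 3 gives $\mathrm{Comp}_f(\epsilon)\le\mathrm{Comp}_g(\sqrt\mu\,\epsilon)$. ∎

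### A.5 Proof of Corollary 5

Define a new stage $K$ as follows. Start from $y=x_0$. For $s=K-1,\dots,0$, run stage $K-s$ of Algorithm 2 with each guess $2^iL_0$, where $|i|\le2^s$. Then replace $y$ by the result of Select applied to these outputs and $y$, with batch size $4^{K-s}$. Emit the final $y$. The cost is $O(\sum_s2^s4^{K-s})=O(4^K)$, whether or not the guesses are valid.

Let $\Lambda=1+|\log_2(L/L_0)|$, and choose $s^*$ with $\Lambda\le2^{s^*}<2\Lambda$. Step $s^*$ includes a guess in $[L,2L)$. Replacing $L$ by this guess at most doubles (2).

Suppose that $4^K\ge C\,8^{s^*}\mathcal C(\epsilon)$ with $C$ large. By Section A.4 and Lemma 13, this guess produces a point whose root-mean-square gradient norm is at most $\epsilon/2$. If $B=n$, all selections from step $s^*$ onward are exact. Otherwise $\sigma^2\le\epsilon^2\mathcal C(\epsilon)$, and by Lemma 1 they increase this norm by at most
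$$\sum_{s\le s^*}2\sqrt{2^{s+1}+2}\;2^{s-K}\sigma=O(\epsilon/\sqrt C).$$
This is at most $\epsilon/2$ for large $C$. The function-value bound again follows from Assumption 3. ∎

### A.6 Preparation for the lower bound

The construction uses three known ideas: rarely revealed links [6], geometrically shrinking chains [7, 10], and random rotations [6, 23]. The additional task is to keep the variance and the mean-squared smoothness bounded on the whole space, independently of the chain length, while preserving the PL condition. Notation in this subsection is local.

**Lemma 11.** There is a universal $C_0\ge3$ with the following property. Fix $\rho\in(0,1)$ and integers $1\le b\le n<\infty$ and $T\ge1$. For all sufficiently large $d$, there is a random sum $f=\frac1n\sum_if_i$ on $\mathbb R^d$ such that:

(a) Every realization satisfies Assumptions 1–3 with smoothness $4+\rho\sqrt b$, variance at most $b-1$ and PL constant $(1-\rho)/C_0$. Also, $f(0)-f^\star\le3/(1-\rho)$.

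(b) Every algorithm that makes at most $bT/64$ expected queries has
$$\mathbb E[f(\hat x)-f^\star]\ge\frac{\rho^{2T-2}}{256(1-\rho)}.$$

*Proof.* **Step 1: links.** Choose $M\ge T$ with $\rho^{2(M-T+1)}\le1/2$. Put $r_k=\rho^{k-1}$ for $k\ge0$. For $y\in\mathbb R^M$, write $t_k=y_k/r_k$.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
$$\beta(t)=\chi(4t-2)^2,\qquad\phi(t)=t\,\chi(8|t|-1).$$
Thus $\beta=1$ for $t\le1/2$ and $\beta=0$ for $t\ge3/4$. Also $\phi(t)=t$ for $|t|\le1/8$ and $\phi(t)=0$ for $|t|\ge1/4$. The $k$th link is
$$V_k(y)=r_{k-1}r_k\,\Theta_k(y)\,\phi(\rho t_k),\qquad\Theta_k(y)=\chi\Big(\sum_{j<k}\beta(t_j)\Big).$$

Consider $\Phi_k(v)=\chi(\sum_{j<k}\beta(v_j))\phi(v_k)$. Its gradient and Hessian have norm at most a universal constant $A\ge1$. Indeed, $(\beta')^2=O(\beta)$, so the inner sum has bounded gradient wherever the sum is at most $1$. Its Hessian is diagonal and bounded. Taking $k=1$ shows in particular that $|\phi'|,|\phi''|\le A$.

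Let $\Gamma_k$ be the diagonal matrix with entries $\rho^{k-1-j}$ for $j<k$, $1$ for $j=k$, and $0$ for $j>k$. Then $V_k(y)=r_{k-1}r_k\Phi_k(\Gamma_ky/r_{k-1})$, so
$$\|\nabla V_k\|\le Ar_k,\qquad\nabla^2V_k=\rho\,\Gamma_k(\nabla^2\Phi_k)\Gamma_k.$$

Call $k$ *active* at $y$ if $|\rho t_k|<1/4$ and $t_j>1/2$ for all $j<k$. Inactive links vanish at $y$ together with their derivatives. If $\rho\ge1/2$, an active $k$ has $t_k<1/2$, so at most one link is active. If $\rho<1/2$, we can instead sum geometric series. In both cases,
$$\sum_{k\ge j\text{ active}}r_k\le2r_j,\qquad\sum_{k\text{ active}}\Gamma_k^2\preceq3\,\mathrm{Id}.$$
It follows that
$$\Big|\partial_j\sum_kV_k\Big|\le2Ar_j,\qquad\sum_k\|\nabla V_k\|\le2A.\tag{14}$$
For any coefficients $c_k$, pairing with a unit vector and applying Cauchy–Schwarz gives
$$\Big\|\sum_kc_k\nabla^2V_k\,v\Big\|^2\le3A^2\rho^2\sum_{k\text{ active}}c_k^2\|\Gamma_kv\|^2.\tag{15}$$

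**Step 2: the instance.** Put $s=1/(32A)$ and $\zeta=s/8$. Let $\omega$ be the convolution of $1\wedge4(t-2\zeta)_+$ with a smooth probability density supported in $[-\zeta,\zeta]$. Then $\omega=0$ on $(-\infty,\zeta]$, and
$$0\le\omega'\le4,\qquad1\wedge4(t-3\zeta)_+\le\omega(t)\le1.$$
Consequently,
$$t-\omega(t)\le\begin{cases}s/2&\text{if }|t|\le1/8,\\-1/8&\text{if }|t|>1/8\text{ and }t\le3/4.\end{cases}\tag{16}$$
Let $\psi(t)=\int_0^t\omega$. Then $\psi(1)\ge7/8-3\zeta\ge3/4$.

Split $\{1,\dots,n\}$ into groups $S_1,\dots,S_b$, each of size at least $\lfloor n/b\rfloor$. Draw independent uniform labels $\pi_1,\dots,\pi_M\in\{1,\dots,b\}$, and put
$$c_k(i)=\frac{n}{|S_{\pi_k}|}\,I(i\in S_{\pi_k}).$$
For uniform $i$, this weight has mean $1$ and second moment at most $2b-1$. Independently, draw a uniform orthonormal frame $U=[u_1,\dots,u_M]\in\mathbb R^{d\times M}$. Define
$$P_i(y)=\sum_{k=1}^M\big[r_k^2\psi(t_k)+s\,c_k(i)V_k(y)\big],\qquad f_i(x)=\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|}R-1\Big)P_i(U^\top x).$$

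The radius $R$ will be large in terms of $\rho,b,M$ only. We write $O_*$ for bounds whose constants depend only on these three numbers. The links are bounded, $P_i(0)=0$, and $\nabla P_i=O_*(1)$. Hence derivatives of the cutoff contribute $O_*(1/R)$ to $\nabla^2f_i$ and to $\nabla f_i-\nabla f$. Also, $\nabla f(x)=x+O_*(1)$.

**Step 3: smoothness and variance.** The quadratic and the $\psi$ terms together contribute a Hessian of norm at most $3$, apart from the cutoff derivatives. Averaging (15) over $i$ gives, for large $R$,
$$\Big(\frac1n\sum_i\|\nabla^2f_i(x)v\|^2\Big)^{1/2}\le\big(3+sA\rho\sqrt{18b}+O_*(1/R)\big)\|v\|\le(4+\rho\sqrt b)\|v\|.$$
Integration along segments gives Assumption 1. The same computation with $c_k=1$ shows that $f$ is $4$-smooth.

By Minkowski's inequality and (14), the gradient noise has root mean square at most
$$s\sqrt{2(b-1)}\,\big(2A+O_*(1/R)\big)\le\sqrt{b-1}.$$

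**Step 4: the PL condition.** For $\|x\|\le R$ and $y=U^\top x$, we have $f(x)=F(y)+\frac12\|x-Uy\|^2$, where
$$F(y)=\sum_kr_k^2\Big[\frac{t_k^2}2-\psi(t_k)-\frac s\rho\,\Theta_k(y)\phi(\rho t_k)\Big].\tag{17}$$
We compare $F$ with the separable function
$$\tilde F(y)=\sum_kr_k^2\Big[\frac{(t_k-1)^2}2-\frac s\rho\phi(\rho t_k)\Big].$$
It is $\frac12$-strongly convex. Its minimizer is $y^*=(r_kt^*)_k$ for a number $t^*$ with $|t^*-1|\le1/32$.

If all $t_k\ge3/4$, then $\nabla F(y)=\nabla\tilde F(y)$. Otherwise, let $\ell$ be the first index with $t_\ell<3/4$. Then $\Theta_j=1$ for $j\le\ell$. We claim that
$$\partial_\ell F(y)=r_\ell\big(t_\ell-\omega(t_\ell)\big)-s\,\partial_\ell\sum_kV_k\le-\frac{sr_\ell}2.\tag{18}$$
If $|t_\ell|\le1/8$, the later links are inactive and $\partial_\ell V_\ell=r_\ell$, so (16) gives the claim. If $|t_\ell|>1/8$, then (14) and (16) bound the derivative by $-r_\ell/16$, which also suffices.

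For $j<\ell$ we have $\omega(t_j)=1$ and $\beta'(t_j)=0$, so $\partial_jF=\partial_j\tilde F$. For $j\ge\ell$, these derivatives differ by at most $(1+3sA)r_j\le2r_j$. Together with (18), this gives
$$\|\nabla\tilde F-\nabla F\|\le\frac{2r_\ell}{\sqrt{1-\rho}}\le\frac{4\|\nabla F\|}{s\sqrt{1-\rho}}.$$
Strong convexity of $\tilde F$ now yields, for every $y$,
$$\|y-y^*\|\le2\|\nabla\tilde F(y)\|\le\frac{10}{s\sqrt{1-\rho}}\|\nabla F(y)\|.\tag{19}$$

Put $x^*=Uy^*$. The bound $\|x-x^*\|\le10\|\nabla f(x)\|/(s\sqrt{1-\rho})$ follows for $\|x\|\le R$ by orthogonal decomposition. It also holds for $\|x\|\ge R$, since there $\|\nabla f(x)\|\ge\|x\|-O_*(1)\ge\frac12\|x-x^*\|$.

The function $f$ is coercive, so it has a minimizer, which by this bound must be $x^*$. Since $f$ is $4$-smooth,
$$f(x)-f^\star\le2\|x-x^*\|^2\le\frac{200}{s^2(1-\rho)}\|\nabla f(x)\|^2.$$
Also, $f(0)-f^\star\le2\|y^*\|^2\le3/(1-\rho)$. This proves (a) with $C_0=400/s^2$.

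**Step 5: an unfinished chain leaves a gap.** Let $w(t)=t^2/2-\psi(t)-s\phi(\rho t)/\rho$. This is $F$ for a chain of length one, so by (19) its minimizer is $t^*$. Write $w^*=w(t^*)$. Then $w^*\le w(1)\le-1/4$ and $f^\star=w^*\sum_kr_k^2$.

The $k$th bracket in (17) is at least $w(t_k)\ge w^*$ if $t_k\ge0$, and it is nonnegative if $t_k<0$. If $|t_k|\le\zeta$, it is at least $-s\zeta\ge w^*+1/8$. Therefore
$$f(x)-f^\star\ge\frac18\sum_{k=T}^Mr_k^2\ge\frac{\rho^{2T-2}}{32(1-\rho)}\tag{20}$$
whenever $\|x\|\le R$ and $|t_k|\le\zeta$ for all $k\ge T$. For large $R$, (20) also holds whenever $\|x\|\ge R$, because $f(x)\ge\frac12\|x\|^2-O_*(\|x\|)$.

**Step 6: links are found slowly.** Stop the algorithm after at most $Q=bT/8$ queries, with output $0$ if it has not finished. Condition on its internal randomness.

We run it against a simulated oracle that keeps a counter $k$, initially $0$. On a query $(i,x)$, the oracle first increments $k$ if $k<M$ and $i\in S_{\pi_{k+1}}$. It then answers with the sum in $P_i$ cut off after its first $k$ terms. While the counter equals $k$, the transcript depends only on $u_1,\dots,u_k$ and $\pi_1,\dots,\pi_k$.

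The next label is uniform and independent of these variables. So the next increment occurs within $b/4$ queries with probability at most $1/4$. The expected number of such quick increments among the first $T$ is thus at most $T/4$. Reaching $T$ within $Q$ queries requires at least $T/2$ of them. By Markov's inequality, the counter stays below $T$ with probability at least $1/2$.

Consider a query or output point $x$ with $\|x\|\le2R$, chosen when the counter is $k$. Given the labels and $u_1,\dots,u_k$, each $u_j$ with $j>k$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_k$. Hence $\mathbb E\langle u_j,x\rangle^2\le4R^2/(d-M)$. Take $d$ large and use a union bound over at most $(Q+1)M$ pairs. With probability at least $3/4$, all these inner products are then smaller than $\zeta r_M$ in absolute value.

On this event, the simulated answers equal the true ones. Indeed, near such a query point, $\psi(t_j)=0$ for $j>k$ and $V_j=0$ for $j>k+1$. The link $V_{k+1}$ occurs in $f_i$ only if the query increments the counter. For $\|x\|>2R$, both oracles answer according to $\frac12\|x\|^2$.

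Finally, the original algorithm exceeds $Q$ queries with probability at most $1/8$. So its output satisfies (20) with probability at least $1-\frac12-\frac14-\frac18=\frac18$. This proves (b). ∎

### A.7 Proof of Theorem 6

If $n=\infty$, we use Lemma 11 with $b$ components and let $\xi$ pick one of them uniformly. The argument below then applies unchanged.

**Rescaling.** Put $\bar\epsilon=17\sqrt{C_0}\,\epsilon$. Suppose that $g,\nu>0$ and an integer $1\le b\le n$ satisfy
$$\mu\le\nu\le\frac L{8C_0},\qquad\bar\epsilon^2\le g^2\le\nu\Delta,\qquad g^2(b-1)\le\sigma^2.\tag{21}$$
Define $a>0$ and $\rho\in(0,1)$ by
$$a(1-\rho)=C_0\nu,\qquad a\rho=\frac L{10\sqrt b}.$$
Replace each $f_i(x)$ in Lemma 11 by $(g^2/a)f_i(ax/g)$. The new problem has

- smoothness $a(4+\rho\sqrt b)\le4C_0\nu+L/2\le L$;
- variance at most $g^2(b-1)\le\sigma^2$;
- PL constant $\nu\ge\mu$;
- initial gap at most $3g^2/(C_0\nu)\le\Delta$.

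Take $T=1+\lfloor\log(g/\bar\epsilon)/\log(1/\rho)\rfloor$, so that $g\rho^{T-1}\ge\bar\epsilon$. An algorithm with at most $bT/64$ expected queries then has
$$\tfrac12\mathbb E\|\nabla f(\hat x)\|^2\ge\nu\,\mathbb E[f(\hat x)-f^\star]\ge\frac{\bar\epsilon^2}{256C_0}>\epsilon^2.\tag{22}$$
Since $1/\rho=1+10C_0\nu\sqrt b/L$, the number of queries needed is
$$\Omega\Big(b+\frac{b\log(g/\bar\epsilon)}{\log(1+\nu\sqrt b/L)}\Big).\tag{23}$$

**Gradient norms.** We make three choices. Each satisfies (21) when $c$ is small enough.

1. Take $g=2\bar\epsilon$, $\nu=\mu\vee(g^2/\Delta)$ and $b=n\wedge(1+\lfloor\sigma^2/g^2\rfloor)$. Then (23) is $\Omega(b+\sqrt bL/\nu)$. This gives the first two terms of $\mathcal C(\bar\epsilon)$.
2. If $\mu\Delta>\bar\epsilon^2$, take $g^2=\mu\Delta$, $\nu=\mu$ and $b=1$. This gives the third term.
3. If $(\mu\Delta)\wedge(\sigma^2/n)>\bar\epsilon^2$, let $g^2$ be this minimum, and take $\nu=\mu$ and $b=n$. This gives the fourth term.

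The largest of these bounds is $\Omega(\mathcal C(\bar\epsilon))$, which is $\Omega(\mathcal C(\epsilon))$ by Lemma 13.

**Function values.** Repeat the argument with $\sqrt\mu\,\epsilon$ in place of $\epsilon$. Since $\epsilon^2\le c\Delta$, all three choices have $\nu=\mu$. Then (22) gives $\mathbb E[f(\hat x)-f^\star]>\epsilon^2$. ∎

## B Miscellaneous

**Lemma 12.** For $\alpha\in[0,1)$ and an integer $m\ge1$, the mean $S=\frac1m\sum_{t<m}(1-\alpha)^t$ satisfies $S\le1/(1+\alpha(m-1)/2)$.

*Proof.* The terms are nonincreasing, so the first $t$ of them sum to at least $tS$. Hence
$$1-S=\frac\alpha m\sum_{t<m}\sum_{l<t}(1-\alpha)^l\ge\frac{\alpha(m-1)}2\,S.\qquad∎$$

**Lemma 13.** $\mathcal C(\epsilon/2)=O(\mathcal C(\epsilon))$.

*Proof.* Halving $\epsilon$ multiplies the first two terms of (2) by at most $8$.

The third term grows by at most $\kappa\log4$, and it grows only if $\mu\Delta>\epsilon^2/4$. In that case $\kappa\le4((L\Delta/\epsilon^2)\wedge\kappa)$, so the second term absorbs the increase.

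Since $1/\log(1+t)\le1+1/t$, the fourth term grows by at most $(n+\kappa\sqrt n)\log4$. It grows only if $\mu\Delta>\epsilon^2/4$ and $B\ge n/4$. In that case the first two terms absorb the increase. ∎
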